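# Deception through Undetectable Half-Truths

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-truths deceive an observer who does not suspect that evidence is being withheld. We ask whether suspicion helps. Suppose that each of $n$ independent facts is normally missing with probability $q\le 1/2$. Call a mask *covert* if what the observer sees has exactly its normal distribution.

Consider any two-stage Bayes network with $m$ outputs whose inputs take each value with probability at least $p$. We construct a covert mask under which even an observer who knows the attack forecasts the outputs as if she had seen only a fixed set of $m(1/\varepsilon)^{O(\log(1/p)/q)}$ inputs, up to mean squared error $\varepsilon$ averaged over the outputs. This bound is independent of $n$, and for small $\varepsilon$ it is optimal up to the constant in the exponent. For the same priors, covert masks nearly match the best undetectable lie against a fixed decision rule, provided the outcome and the decision take few values and neither is predictable from a small set of facts. Both attacks run in polynomial time with exact real arithmetic. Finally, for arbitrary product priors and one output, we characterize asymptotically when covert concealment is possible at every fixed rate $q$.

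## 1 Introduction

A false statement can be checked, and a signed record is hard to forge. Missing records, on the other hand, are routine. Sensors drop readings, respondents skip questions, and logs have gaps. An adversary who chooses which records go missing can hope to pass for ordinary data loss.

Estornell, Das and Vorobeychik (2020) modeled deception by omission in a two-stage Bayes network. An attacker masks some first-stage variables, and a *principal* predicts the second stage. They constructed networks in which masking distorts her belief maximally, and showed that the best mask is hard to approximate in the worst case. Their principal is oblivious: she never considers that the omissions might be deliberate. This leaves two natural defenses unexamined. She could test whether her data look normal, or she could account for the attacker when forming her posterior.

We determine how much these defenses can achieve together. We require the masked data to have *exactly* the distribution that innocent losses would produce, so that no test of the data can expose the attack. We then let the principal know the attacker's strategy. The attacker appears to have little room: it cannot change the true state's distribution, the reported distribution, or any reported value. Nevertheless, we obtain the following results. The first three assume that the inputs are independent and take each value with probability at least $p$.

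* **Concealment.** In every network, one covert mask removes almost all information about the $m$ output probabilities, except what a set of $O_{p,q,\varepsilon}(m)$ inputs carries (Theorem 1). If every input has small total influence on the outputs, this set is empty, even when $m$ is proportional to $n$. The size bound has a matching lower bound in all four parameters, up to the constant in the exponent (Theorem 5).
* **Simulating lies.** If neither the outcome nor the principal's decision is predictable from a small set of variables, covert masking nearly attains the payoff of the best undetectable forgery (Theorem 6).
* **Efficiency.** Both attacks can be sampled in polynomial time with exact real arithmetic, and estimation errors never compromise covertness (Theorem 7). The guarantees are averages over nature's draw, so they are compatible with worst-case hardness.
* **Arbitrary product priors.** Asymptotically, an output can be concealed at every fixed loss rate if and only if it has no "smoking gun": a bounded set of facts, chosen after seeing the state, that noticeably moves the posterior (Theorem 8).

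**Related Work** Wu et al. (2021) compute masking strategies in games with a strategic observer. Koyuncu et al. (2023) use rejection sampling to make the unmasked data mimic a different causal model. Step 2(c) of our algorithm is a thinning of this kind, but our reports must mimic the true model, including its pattern of losses. Mendelson, Paouris and Vershynin (2024) study undetectable additive corruption of Gaussian data. Preserving the distribution of messages is the security requirement in steganography (Cachin 2004), and it defines the admissible deviations in credible persuasion (Lin and Liu 2024). It is well known that observed data cannot verify that entries are missing at random (Molenberghs et al. 2008). Our question is how much ambiguity survives when the distribution of the complete data is also known.

The closest mathematical work is the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell and Oleszkiewicz (2010), sharpened by Eldan, Wigderson and Wu (2022). It says that random erasures usually leave *some* uncertainty about a low-influence function. We show that erasures with the same observable distribution can restore nearly *all* of the prior uncertainty, for many functions at once. From Eldan, Wigderson and Wu we take the idea of controlling a martingale whose increments are small by hypercontractivity. Setting aside influential variables follows Friedgut (1998).

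Our main tool is a Gaussian "reservoir" that yields exact covertness and linear dependence on $m$. It is inspired by the Gaussian fixed point walk of Liu, Sah and Sawhney (2021) and the demon algorithm of Creutz (1983). The last result relies on Bourgain (1999).

## 2 Preliminaries

The stage-0 variables $X=(X_1,\dots,X_n)$ are independent and take finitely many values. The prior is *$p$-balanced*, for $0<p\le1/2$, if each value of each variable has probability at least $p$. Stage 1 is described by an arbitrary function $F$ of $X$ with values in $[0,1]^m$. Here $F_j(x)$ is the probability that the $j$th stage-1 variable equals 1 given $X=x$.

A *view* is a vector in which each entry is either a value or the symbol $*$. We write $y\preceq v$ if $y$ arises from $v$ by replacing some entries with $*$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $X$. The *honest view* $V^s$ has $V^s_i=*$ if $U_i<s$, and $V^s_i=X_i$ otherwise. Denote its law by $\nu^s$. The process $(V^s)$ is Markov, and $V^0=X$.

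Fix a loss rate $q\in(0,1/2]$. The interaction is as follows.

1. Nature draws $X$.
2. The attacker sees $X$ and reports a randomized view $Y$.
3. The principal sees $Y$ and makes a forecast or a decision.
4. Nature draws stage 1 given $X$.

**Definition.** The attacker's strategy is a *covert lie* if $Y\sim\nu^q$. It is a *covert mask* if, in addition, $Y\preceq X$ always.

A covert mask hides $qn$ variables on average. No test applied to any number of independent reports can distinguish it from honest loss. The definition concerns reports only, and does not cover a later audit against realized outcomes.

A principal who knows the strategy forecasts $\mathbb E[F(X)\mid Y]$. For $J\subseteq[n]$, let
$$F_J(y)=\mathbb E[F(X)\mid X_i=y_i\text{ for all }i\in J\text{ with }y_i\ne *].$$
This is her forecast against a liar who reports $J$ honestly and replaces everything else with an independent sample.

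We write $|\cdot|$ for the Euclidean norm and $\|g\|_r=(\mathbb E|g|^r)^{1/r}$. On a product space, $g=\sum_S g^{=S}$ is the orthogonal (Efron–Stein) decomposition, where
$$g^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[g\mid \text{coordinates in }T].$$
The influence of coordinate $i$ is $\mathrm{Inf}_i(g)=\sum_{S\ni i}\|g^{=S}\|_2^2$. For vector-valued $g$, this sums the influences on all outputs.

## 3 Covert Half-Truths Conceal All but a Few Variables

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the prior be $p$-balanced, let $q,\varepsilon\in(0,1/2]$, and put*
$$\Lambda=\frac{\ln(1/p)\ln(1/\varepsilon)}{q}.$$
*For every $F$ there are a set $J$ with $|J|\le me^{C\Lambda}$ and a covert mask such that*
$$\big\|\mathbb E[F(X)\mid Y]-F_J(Y)\big\|_2^2\le\varepsilon m.\tag{1}$$
*If $\mathrm{Inf}_i(F)\le e^{-C\Lambda}$ for all $i$, one can take $J=\emptyset$, so that $F_J=\mathbb EF$.*

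Theorem 1 only needs to erase entries. We also prove a version that fills entries in, which Section 4 will use.

### 3.1 Concealing a Martingale

Let $s\in\{q/3,2q/3\}$, $\pi=\nu^s$ and $\nu=\nu^{q/2}$. Let $d_i(w_{\le i})\in\mathbb R^m$ have mean zero in $w_i\sim\pi_i$ for each fixed $w_{<i}$.

**Lemma 2.** *Suppose $d_1=\dots=d_k=0$, where $k\geq0$, and let $\sigma>0$ and $0<\gamma\le1$. There is a coupling of $W\sim\pi$ and $M\sim\nu$ with these properties.*

1. *If $s=q/3$ then $M\preceq W$. If $s=2q/3$ then $W\preceq M$.*
2. *The pair $(W_{\le k},M_{\le k})$ has the law of $(V^s_{\le k},V^{q/2}_{\le k})$ and is independent of $M_{>k}$.*
3. *We have*
$$\Big\|\mathbb E\Big[\sum_i d_i(W_{\le i})\Bigm|M\Big]\Big\|_2\le\sigma\sqrt m+\Big(5\Big(\frac{96}{\sigma q}\Big)^{\gamma}\sum_i\|d_i\|_{2+\gamma}^{2+\gamma}\Big)^{1/2}.$$

The construction pairs each true value with a phantom value about which $M$ says almost nothing. A reservoir $R_i\in\mathbb R^m$ absorbs the difference between their increments. A Metropolis rule keeps the reservoir small, so the true sum tracks the phantom sum.

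Put $\kappa=q/12$ and define
$$\lambda(r,v)=\frac{|r|^2-|r+v|^2}{2\sigma^2},\qquad
\alpha(r,v)=\mathbf 1\{|v|\le\sigma\kappa\}\,\min(1,e^{\lambda})\Big(1-\frac{|\lambda|}{\kappa}\Big)_+ .$$

> **Algorithm 1: Reservoir coupling**
>
> 1. Draw $R_0\sim N(0,\sigma^2I_m)$.
> 2. For $i=1,\dots,n$, writing $d(\cdot)=d_i(W_{<i},\cdot)$:
>
>    (a) Draw a phantom $a_i$ and a proposal $b_i$ independently from $\pi_i$. Put $v=d(a_i)-d(b_i)$.
>
>    (b) With probability $\alpha(R_{i-1},v)$, accept and set $(R_i,W_i)=(R_{i-1}+v,b_i)$. Otherwise reject and set $(R_i,W_i)=(R_{i-1},a_i)$.
>
>    (c) Let $\beta$ be the law of $W_i$ given $(R_{i-1},W_{<i})$. Set $M_i=W_i$, with the following exception. If $s=q/3$, erase a visible value $x$ with probability $1-\nu_i(x)/\beta(x)$. If $s=2q/3$, replace $*$ by each value $x$ with probability $(\nu_i(x)-\beta(x))/\beta(*)$.

*Proof.* Let $\mathcal F_i$ be generated by all the randomness used through step $i$.

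*The law of $W$.* Let $\varphi$ be the density of $N(0,\sigma^2I_m)$. Then
$$\varphi(r)\alpha(r,v)=\varphi(r+v)\alpha(r+v,-v).$$
Hence, given $W_{<i}$, the move $(R_{i-1},a_i)\mapsto(R_i,W_i)$ is reversible for $\varphi\otimes\pi_i$. By induction, $W_{\le i}$ has law $\pi_{\le i}$, and $R_i$ is independent of it with density $\varphi$.

*The law of $M$.* Condition on $\mathcal F_{i-1}$ and write $r=R_{i-1}$. Counting moves into and out of a symbol $w$ gives
$$\frac{\beta(w)}{\pi_i(w)}=1+\sum_a\pi_i(a)\big[\alpha(r,d(a)-d(w))-\alpha(r,d(w)-d(a))\big].\tag{2}$$
If $|v|\le\sigma\kappa$, then $|\lambda(r,v)+\lambda(r,-v)|\le\kappa^2$. So the factors $(1-|\lambda|/\kappa)_+$ for $v$ and $-v$ differ by at most $\kappa$. Wherever such a factor is positive, $\min(1,e^\lambda)\in[1-\kappa,1]$. Thus $|\alpha(r,v)-\alpha(r,-v)|\le2\kappa$ for all $r$ and $v$, and
$$(1-q/6)\pi_i\le\beta\le(1+q/6)\pi_i.\tag{3}$$

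We have $(1-q/6)(1-q/3)\ge1-q/2\ge(1+q/6)(1-2q/3)$. So for visible $x$, we get $\beta(x)\ge\nu_i(x)$ if $s=q/3$, and $\beta(x)\le\nu_i(x)$ if $s=2q/3$. Step 2(c) is therefore well defined, and it gives $M_i$ the law $\nu_i$ conditionally on $\mathcal F_{i-1}$. Consequently $M\sim\nu$, and
$$M_{>i}\text{ is independent of }\mathcal F_i\quad\text{for every }i\ge0.\tag{4}$$
Property 1 is immediate. For $i\le k$ we have $\beta=\pi_i$, and step 2(c) is the honest transition. Together with (4), this proves property 2.

*The posterior mean.* Let $\xi_i=d_i(W_{<i},a_i)$. Whether or not we accept, $R_i+d_i(W_{\le i})=R_{i-1}+\xi_i$. Therefore
$$\sum_i d_i(W_{\le i})=R_0-R_n+\sum_i\xi_i .$$
Put $\bar\xi_i=\mathbb E[\xi_i\mid\mathcal F_{i-1},M_i]$. These are martingale differences for $(\mathcal F_i)$. By (4), $\mathbb E[R_0\mid M]=0$ and $\mathbb E[\xi_i\mid M]=\mathbb E[\bar\xi_i\mid M]$. So the left side of property 3 is at most
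$$\sigma\sqrt m+\Big(\sum_i\|\bar\xi_i\|_2^2\Big)^{1/2}.\tag{5}$$

To bound $\bar\xi_i$, condition on $\mathcal F_{i-1}$ and let $E$ be the event of rejection. Let $M'$ result from applying step 2(c) to $b_i$, with the same $\beta$ and the same coins. Then $M'$ is independent of $a_i$, and $M'=M_i$ outside $E$. By (3), $\mathbb P(M'=y)\le\frac{12}{11}\nu_i(y)$. Since $\xi_i$ has mean zero,
$$\nu_i(y)\,\mathbb E[\xi_i\mid M_i=y]=\mathbb E\big[\xi_i\mathbf 1_E(\mathbf 1_{M_i=y}-\mathbf 1_{M'=y})\big].$$
Cauchy–Schwarz gives
$$\nu_i(y)\big|\mathbb E[\xi_i\mid M_i=y]\big|^2\le2\,\mathbb E\big[|\xi_i|^2\mathbf 1_E\mathbf 1_{M_i=y}\big]+\tfrac{24}{11}\,\mathbb E\big[|\xi_i|^2\mathbf 1_E\mathbf 1_{M'=y}\big].$$
Summing over $y$ and removing the conditioning yields $\|\bar\xi_i\|_2^2\le5\,\mathbb E[|\xi_i|^2\mathbf 1_E]$.

Now condition instead on $(W_{<i},a_i,b_i)$, so that $R_{i-1}$ has density $\varphi$. If $|v|\le\sigma\kappa$, then $1-\alpha\le2|\lambda|/\kappa$ and $\mathbb E|\lambda|\le2|v|/\sigma$. For every $v$, the rejection probability is therefore at most
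$$\min\Big(1,\frac{4|v|}{\sigma\kappa}\Big)\le\Big(\frac{4|v|}{\sigma\kappa}\Big)^\gamma.$$
Hölder's inequality and $\|v\|_{2+\gamma}\le2\|d_i\|_{2+\gamma}$ now give
$$\|\bar\xi_i\|_2^2\le5\Big(\frac8{\sigma\kappa}\Big)^\gamma\|d_i\|_{2+\gamma}^{2+\gamma}.$$
Substituting into (5) proves property 3. ∎

### 3.2 Making the Increments Small

Fix $s_0\in\{0,q\}$, and move from $s_0$ to $s_3=q/2$ in three equal steps, through $s_1$ and $s_2$. Thus $s_2\in\{q/3,2q/3\}$. Define
$$(T_jg)(v)=\mathbb E[g(V^{s_{j-1}})\mid V^{s_j}=v],\qquad \gamma=\frac{q}{32\ln(1/p)}.$$
The next lemma is a variant of known hypercontractive inequalities for random restrictions (see Eldan, Wigderson and Wu 2022). We prove it because we need both directions.

**Lemma 3.** *For a $p$-balanced prior and vector-valued $g$:*

1. *$(T_jg)^{=S}=T_j(g^{=S})$ and $\|T_jg^{=S}\|_2^2\le(1-q/6)^{|S|}\|g^{=S}\|_2^2$.*
2. *$\|T_2g\|_{2+\gamma}\le\|g\|_2$.*

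*Proof.* First take one coordinate and real $g$. Write $g$ as an orthogonal sum $c+g_1+g_2$. Here $c$ is constant, $g_1$ has mean zero and vanishes at $*$, and $g_2$ has mean zero and depends only on whether the entry is $*$. Conditional expectation between rates $s<t$, in either direction, preserves these three types. Direct calculation shows that it multiplies $\|g_1\|_2^2$ and $\|g_2\|_2^2$ by
$$\frac{1-t}{1-s}\qquad\text{and}\qquad\frac st\cdot\frac{1-t}{1-s},$$
respectively. Both are at most $1-(t-s)=1-q/6$. Taking tensor products proves part 1.

For part 2 we have $s/t\le4/5$. Normalize $\|g\|_2=1$. Put $h=T_2g_1+T_2g_2$, and let $\pi$ be the one-coordinate law at rate $s_2$. Since $c^2+\|h\|_2^2\le1$, Cauchy–Schwarz gives $|c|+|h(y)|\le(2/\pi(y))^{1/2}$. Taylor's theorem and $\mathbb Eh=0$ then give
$$\mathbb E|c+h|^{2+\gamma}\le c^2+\mathbb E[\rho h^2],\qquad \rho(y)=e^{3\gamma/2}(2/\pi(y))^{\gamma/2}.$$
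For visible $y$ we have $\pi(y)\ge p/2$, so $\rho(y)\le e^{q/6}\le e^{1/12}$. Also $\pi(*)\ge q/3$, so $\rho(*)\le e^{1/12}$. As $T_2g_1$ vanishes at $*$,
$$\mathbb E[\rho h^2]\le e^{q/6}\|T_2g_1\|_2^2+e^{1/12}\|T_2g_2\|_2^2\le\|g_1\|_2^2+\|g_2\|_2^2 .$$
This proves the one-coordinate inequality. It tensorizes by Minkowski's inequality, and it extends to vectors because $|T_2g|\le T_2|g|$. ∎

**Proposition 4.** *Let the prior be $p$-balanced, let $s_0\in\{0,q\}$, and let $\varepsilon,\Lambda$ be as in Theorem 1. Let $F$ be a $[0,1]^m$-valued function of $V^{s_0}$. There are a set $J$ with $|J|\le me^{C\Lambda}$ and a coupling of $V^{s_0}$ with $M\sim\nu^{q/2}$ such that*
$$\|\mathbb E[F\mid M]-F_J(M)\|_2^2\le\varepsilon m,\qquad\text{where } F_J(y)=\mathbb E[F(V^{s_0})\mid V_J^{q/2}=y_J].$$
*Moreover, $M\preceq V^{s_0}$ if $s_0=0$, and $V^{s_0}\preceq M$ if $s_0=q$. If all influences of $F$ are at most $e^{-C\Lambda}$, then $J=\emptyset$.*

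*Proof.* Put $G=T_1F$ and
$$\sigma=\frac{\sqrt\varepsilon}2,\qquad\tau=\Big(\frac{\sigma q}{96}\Big)^2\Big(\frac\varepsilon5\Big)^{2/\gamma},\qquad J=\{i:\mathrm{Inf}_i(G)>\tau\}.$$
Since $\Lambda\ge(\ln2)^2/q$, we have $1/(q\tau)\le e^{C\Lambda}$ for an absolute constant $C$. Lemma 3 gives $\mathrm{Inf}_i(G)\le\mathrm{Inf}_i(F)$ and
$$\sum_i\mathrm{Inf}_i(G)\le\frac m4\max_{\ell\ge1}\ell(1-q/6)^\ell\le\frac mq.$$
Both assertions about $J$ follow.

Relabel so that $J=\{1,\dots,k\}$. For $i>k$, let $d_i'$ and $d_i$ be the $i$th Doob martingale differences of $G$ and $T_2G$. For $i\le k$, set $d_i=0$. By Lemma 3, $d_i=T_2d_i'$ for $i>k$. Also $\|d_i'\|_2^2\le\mathrm{Inf}_i(G)\le\tau$ and $\sum_{i>k}\|d_i'\|_2^2\le m/4$. Hence
$$\sum_i\|d_i\|_{2+\gamma}^{2+\gamma}\le\sum_{i>k}\|d_i'\|_2^{2+\gamma}\le\tau^{\gamma/2}\,\frac m4.\tag{6}$$

Take $W=V^{s_2}$, and draw $M$ from its conditional law given $W$ in Lemma 2. Then $\mathbb E[F\mid M]=\mathbb E[T_2G(W)\mid M]$, and
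$$T_2G(W)=\mathbb E[T_2G(W)\mid W_J]+\sum_id_i(W_{\le i}).$$
By property 2, the first term has conditional mean $F_J(M)$ given $M$. By property 3 and (6), the conditional mean of the second term has norm at most $\frac12\sqrt{\varepsilon m}+\frac12\sqrt{\varepsilon m}$. ∎

*Proof of Theorem 1.* Apply Proposition 4 with $s_0=0$, where the two definitions of $F_J$ agree. Obtain $Y$ from $M$ by independent erasures that raise the rate from $q/2$ to $q$. This is a covert mask, and $\mathbb E[F_J(M)\mid Y]=F_J(Y)$. Jensen's inequality gives (1). ∎

### 3.3 A Matching Lower Bound

**Theorem 5.** *Let $p,q\in(0,1/2]$, $0<\varepsilon\le10^{-8}$ and $m\ge1$. There is a network with Bernoulli$(p)$ inputs and $m$ monotone outputs in which any covert mask and set $J$ satisfying (1) have $|J|\ge me^{\Lambda/8}$.*

*Proof.* We use the tribes function of Ben-Or and Linial (1985). Put $w=\lfloor\log_2(1/\varepsilon)/(4q)\rfloor$ and $N=\lfloor p^{-w}\rfloor$. Then $(1-q)^w\ge4^{-qw}\ge\sqrt\varepsilon$. Give each output its own $N$ disjoint blocks of $w$ inputs, and let it equal 1 exactly when one of its blocks is all ones. Each output has mean $1-(1-p^w)^N\le3/4$.

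Suppose $|J|\le mN/4$. Then at least $m/2$ outputs have at least $N/2$ blocks disjoint from $J$. Fix such an output $j$. Since $Y\sim\nu^q$, one of these blocks is fully visible and all ones with probability at least $1-e^{-\sqrt\varepsilon/4}\ge\sqrt\varepsilon/8$. On that event $\mathbb E[F_j\mid Y]=1$, because $Y\preceq X$. Independently of that event, the $j$th coordinate of $F_J(Y)$ is at most $7/8$ with probability at least $1/7$, by Markov's inequality. So the left side of (1) is at least
$$\frac m2\cdot\frac{\sqrt\varepsilon}8\cdot\frac17\cdot\frac1{64}>\varepsilon m,$$
a contradiction. Hence $|J|>mN/4\ge mp^{-(w-3)}\ge me^{\Lambda/8}$. ∎

## 4 When a Covert Half-Truth Is as Good as a Covert Lie

An attacker may want to steer a decision as well as hide the truth. Let $Z=Z(X)$ be an outcome, and let the principal follow a fixed rule $A=A(Y)$. For example, she may best respond to the oblivious posterior. Suppose that $Z$ and $A$ each take at most $m$ values, and that the attacker earns $u(Z,A)\in[0,1]$. Let $\mathrm{OPT}$ be the largest expected payoff of any covert lie.

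Write $\mathcal L$ for a law and $d_{\rm TV}$ for total variation distance. We measure what $D$ variables reveal about the outcome by
$$\ell_D(Z)=\max_{|J|\le D}\mathbb E\,d_{\rm TV}\big(\mathcal L(Z\mid X_J),\mathcal L(Z)\big).$$
Define $\ell_D(A)$ in the same way, with $V^q$ in place of $X$.

**Theorem 6.** *Let the prior be $p$-balanced and let $q,\varepsilon\in(0,1/2]$. Put $D=(m/\varepsilon)^{C'\ln(1/p)/q}$, where $C'$ is a suitable absolute constant. Some covert mask has expected payoff at least*
$$\mathrm{OPT}-\ell_D(Z)-\ell_D(A)-\varepsilon.$$

*Proof.* Apply Proposition 4 with $s_0=0$ and accuracy $(\varepsilon/2m)^2$ to the indicator vector of $Z$. It gives $M\preceq X$ with $M\sim\nu^{q/2}$, and a set $J$ with $|J|\le D$. By Cauchy–Schwarz, the expected total variation distance between $\mathcal L(Z\mid M)$ and $F_J(M)$ is at most $\varepsilon/4$. Since $V_J^{q/2}$ is a garbling of $X_J$,
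$$\mathbb E\,d_{\rm TV}(\mathcal L(Z\mid M),\mathcal L(Z))\le\ell_D(Z)+\varepsilon/4.$$
Apply it again with $s_0=q$ to the indicator vector of $A$. This couples $Y\sim\nu^q$ with a view $M\succeq Y$, also of law $\nu^{q/2}$, so that
$$\mathbb E\,d_{\rm TV}(\mathcal L(A\mid M),\mathcal L(A))\le\ell_D(A)+\varepsilon/4.$$

Let $\mathrm{val}(P,Q)$ be the largest value of $\mathbb Eu$ over couplings of $P$ and $Q$. It is 1-Lipschitz in each argument for total variation, and $\mathrm{OPT}=\mathrm{val}(\mathcal L(Z),\mathcal L(A))$.

Draw a single $M\sim\nu^{q/2}$. Given $M$, draw $X$ and $Y$ from their two conditional laws, coupled so as to attain $\mathrm{val}(\mathcal L(Z\mid M),\mathcal L(A\mid M))$. Both marginals are exact and $Y\preceq M\preceq X$, so the law of $Y$ given $X$ is a covert mask. Its payoff is at least $\mathrm{OPT}-\ell_D(Z)-\ell_D(A)-\varepsilon/2$. ∎

For example, let $Z$ be the majority of $n$ fair bits and let $A$ be the majority of the visible bits. For fixed $q$ and $D$, both $\ell_D$ terms tend to zero. A covert mask can therefore make the principal wrong with probability $1-o(1)$, although under honest losses at a small rate she is almost always right.

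## 5 Polynomial-time Algorithm for Covert Masks

We assume that the prior is given and that $F$, or $Z$, $A$ and $u$, can be evaluated. Real arithmetic, including exponentials and uniform or Gaussian sampling, has unit cost.

**Theorem 7.** *After randomized preprocessing, masks for Theorems 1 and 6 can be sampled given $X$. The total time is polynomial in $n$, $m$, $1/\varepsilon$ and the alphabet sizes. For every outcome of the preprocessing the mask is exactly covert. With probability at least $0.9$ it meets the stated guarantees, with larger constants $C$ and $C'$.*

*Proof.* We first implement Proposition 4. If $\tau\le\varepsilon/n$, the honest coupling works with $J=[n]$. It also works with $J=\emptyset$ if all influences are at most $\tau$, since then $\|F-\mathbb EF\|_2^2\le n\tau\le\varepsilon$. So assume $1/\tau<n/\varepsilon$.

*Preprocessing.* Estimate each influence of $G$ to within $\tau/4$ by sampling. With probability $0.99$, this finds a set $J$ containing every variable of influence above $\tau$ and none of influence below $\tau/2$.

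Next fix $N=\lceil200nm/\tau\rceil$ independent random seeds. Each seed turns any prefix $w_{\le i}$ into a sample of $V^{s_0}$ given $V^{s_2}_{\le i}=w_{\le i}$. For $i\notin J$, average $F$ over these samples and subtract the $\pi_i$-mean in $w_i$ to obtain $\hat d_i$. Set $\hat d_i=0$ for $i\in J$. Whatever the seeds are, Lemma 2 applies to $(\hat d_i)$, so the marginals remain exact.

Over the seeds, $\|\hat d_i-d_i\|_2^2$ has mean at most $m/N$. Thus $\sum_i\|\hat d_i-d_i\|_2^2\le\tau/2$ with probability $0.99$. Since $|\hat d_i-d_i|\le2\sqrt m$, inequality (6) then gives $\sum_i\|\hat d_i\|_{2+\gamma}^{2+\gamma}\le2\tau^{\gamma/2}m$. The errors $\hat d_i-d_i$ are orthogonal, so the final error has norm at most
$$\big(\tfrac12+\sqrt2\big)\sqrt{\varepsilon m}+\sqrt{\tau/2}\le3\sqrt{\varepsilon m}.$$
It remains to replace $\varepsilon$ by $\varepsilon/9$.

*Sampling $M$ given $W$.* Draw an independent $R_n\sim N(0,\sigma^2I_m)$. For $i=n,\dots,1$, apply the reversible move of step $i$ to $(R_i,W_i)$ to obtain $(R_{i-1},a_i)$. Applying detailed balance successively for $i=1,\dots,n$ shows that this produces the same joint law as Algorithm 1. Now compute each $\beta$ from (2) and run step 2(c). This implements Theorem 1.

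*Sampling $W$ given $M$.* Run Algorithm 1 forward, conditioning the finitely many outcomes of step $i$ on the given $M_i$. By (4), this is the correct conditional law. We can then draw $V^{s_0}$ given $W$ coordinate by coordinate.

*Theorem 6.* We use the replica–surrogate matching of Hartline, Kleinberg and Malekian (2011). Put $K=\lceil4m/\varepsilon^2\rceil$. Given $X$, sample $M$. Draw $K-1$ further copies of $X$ given $M$, and insert the true $X$ at a uniformly random position in this list. Draw $K$ copies of $Y$ given $M$ from the second coupling. Compute a perfect matching of maximum payoff between the two lists, and report the partner of the true $X$.

Given $M$, the position of the true $X$ is independent of the lists. The report is thus a uniformly chosen member of the second list, so it has law $\nu^q$ and satisfies $Y\preceq M\preceq X$. By Birkhoff's theorem, its expected payoff given the lists is $\mathrm{val}$ of the two empirical laws. Each empirical law is within expected total variation distance $\frac12\sqrt{m/K}$ of its conditional law. The additional loss is at most $\varepsilon/2$. ∎

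## 6 Covert Concealment under Arbitrary Product Priors

When inputs can take rare values, a fixed set $J$ no longer captures the obstruction. Let $F$ be the OR of $n$ Bernoulli$(1/n)$ variables. No bounded set of inputs is informative on average, yet with constant probability every covert mask must display a 1. The informative set has to be chosen after seeing the state.

For $F$ with values in $[0,1]$, put $f=F-\mathbb EF$ and define
$$\Gamma_d=\mathbb E\max_{|S|\le d}\big|\mathbb E[f\mid X_S]\big|,\qquad L_q=\min_{\text{covert masks}}\mathbb E\big|\mathbb E[f\mid Y]\big|.$$

**Theorem 8.** *Consider any sequence of one-output networks with arbitrary product priors on finite alphabets. Then $L_q\to0$ for every fixed $q\in(0,1/2]$ if and only if $\Gamma_d\to0$ for every fixed $d$.*

We use the following form of Bourgain's theorem (Bourgain 1999; O'Donnell 2014, Theorem 10.47).

> For all $K,\eta>0$ there is an integer $k$ with the following property. Let $B$ be a $\{\pm1\}$-valued function on a finite product probability space with $\sum_i\mathrm{Inf}_i(B)\le K$. Then each point $v$ can be assigned a family $\mathcal S_v$ of at most $k$ sets, each of size at most $k$, such that $\mathbb E\sum_{S\notin\mathcal S_V}B^{=S}(V)^2\le\eta^2$.

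The theorem is usually stated for identical factors. The general case follows by regarding every factor as a quotient of the whole product.

*Proof of sufficiency.* Assume $\Gamma_d\to0$ for every $d$. Fix $q$ and $\eta\in(0,1)$. We have
$$\mathbb E\big|\mathbb E[f\mid Y]\big|=\max_{|g|\le1}\mathbb E[f(X)g(Y)].$$
The minimax theorem and linear programming duality give functions $g,\phi,\psi$ with $|g|\le1$ and
$$L_q=\mathbb E\phi(X)-\mathbb E\psi(V^q),\qquad\phi(x)\le\psi(y)+f(x)g(y)\ \text{ whenever }y\preceq x.$$
For $t\in[-1,1]$, define
$$H_t(v)=\min_{y\preceq v}\big(\psi(y)+tg(y)\big),\qquad h_t(s)=\mathbb EH_t(V^s).$$
The function $H_t(v)$ is concave and 1-Lipschitz in $t$, and erasing entries of $v$ cannot decrease it. Also $\phi(x)\le H_{f(x)}(x)$ and $H_0\le\psi$. Hence, for $0\le s\le q$,
$$0\le L_q\le\mathbb EH_{f(X)}(V^s)-h_0(q).\tag{7}$$
Taking $s=0$ gives $h_0(q)-h_0(0)\le1$, and therefore $h_\eta(q)-h_\eta(0)\le3$. So there is $s\in(0,q)$ with $h_0'(s)+h_\eta'(s)\le4/q$.

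Write $V=V^s$ and $\Delta=(H_\eta-H_0)/\eta\in[-1,1]$. Concavity and the Lipschitz bound give $H_t\le H_0+t\Delta+2\eta$ for all $t$. Since $h_0(s)\le h_0(q)$, (7) yields
$$L_q\le\mathbb E[f(X)\Delta(V)]+2\eta.\tag{8}$$

Let $V^{(i)}$ be $V$ with coordinate $i$ resampled, and let $V^{i\to*}$ be $V$ with coordinate $i$ erased. Put $I(H)=\sum_i\mathbb E|H(V)-H(V^{(i)})|$. The value $H_t(V^{i\to*})$ dominates both $H_t(V)$ and $H_t(V^{(i)})$. Differentiating the product measure, as in the Margulis–Russo formula, therefore gives
$$I(H_t)\le2\sum_i\mathbb E\big[H_t(V^{i\to*})-H_t(V)\big]\le2h_t'(s).$$
Thus $I(\Delta)\le8/(q\eta)$.

Let $B_\theta=\mathrm{sign}(\Delta-\theta)$, with $\theta$ uniform on $[-1,1]$. Then $\mathbb E_\theta B_\theta=\Delta$ and $\mathbb E_\theta I(B_\theta)=I(\Delta)$. Also $I(B_\theta)=\sum_i\mathrm{Inf}_i(B_\theta)$. Except with probability $\eta$ over $\theta$, Bourgain's theorem applies to $B_\theta$ with $K=8/(q\eta^2)$, giving $k=k(q,\eta)$.

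Let $\tilde f(V)=\mathbb E[f\mid V]$. Conditioning on $V_T$ amounts to conditioning on the visible part of $X_T$. So for $|S|\le k$,
$$|\tilde f^{=S}(V)|\le2^k\max_{|T|\le k}\big|\mathbb E[f\mid X_T]\big|,$$
and this maximum is at most 1. Split the sum in $\mathbb E[fB_\theta]=\mathbb E\sum_S\tilde f^{=S}B_\theta^{=S}$ according to whether $S\in\mathcal S_V$. Cauchy–Schwarz bounds it by $2^k\sqrt{k\Gamma_k}+\eta$. By (8),
$$L_q\le4\eta+2^k\sqrt{k\Gamma_k}.$$
Since $\eta$ is arbitrary, $L_q\to0$. ∎

*Proof of necessity.* Suppose some $\Gamma_d$ does not tend to zero. Then there is a least $d\ge1$ for which $\max_{|S|=d}|f^{=S}(X)|$ does not tend to zero in probability. For $\delta\in(0,1)$, call a partial assignment $(S,x_S)$ a *witness* if $|S|=d$ and $f^{=S}(x_S)\ge\delta$. After passing to a subsequence and possibly replacing $F$ by $1-F$, there is a fixed $\delta$ such that $X$ contains a witness with probability at least $3\delta$. By Parseval's identity, the expected number of witnesses in $X$ is at most $\delta^{-2}$.

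Define the *load* of a partial assignment $(T,x_T)$ to be the expected number of witnesses in $X$ that extend it, given $X_T=x_T$. The expected sum of the loads of all partial assignments contained in $X$ is at most $2^d\delta^{-2}$. So $X$ contains one of load above $2^d\delta^{-3}$ with probability at most $\delta$. Discard all witnesses that extend such an assignment. Also discard those with a proper subassignment satisfying $|f^{=T}(x_T)|>\delta2^{-d-1}$. By the minimality of $d$, the state contains such a subassignment with probability $o(1)$.

Let $N(v)$ count the remaining witnesses visible in $v$. Eventually $\mathbb EN(X)\ge\delta$. Each remaining witness satisfies $\mathbb E[f\mid X_S=x_S]\ge\delta/2$, so
$$\mathbb E[fN(X)]\ge\tfrac\delta2\,\mathbb EN(X).$$
Group pairs of witnesses by the intersection of their index sets. Independence and the load bound give
$$\mathbb E[N(X)^2]\le2^d\cdot2^d\delta^{-3}\,\mathbb EN(X)\le4^d\delta^{-5}.$$

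For any covert mask, $N(Y)\le N(X)$ and $\mathbb EN(Y)=(1-q)^d\,\mathbb EN(X)$. Taking $q=\delta/(4d)$, we obtain
$$\mathbb E[f(X)N(Y)]\ge(\delta/2-dq)\,\mathbb EN(X)\ge\delta^2/4.$$
By Cauchy–Schwarz,
$$\mathbb E\big|\mathbb E[f\mid Y]\big|\ge\|\mathbb E[f\mid Y]\|_2^2\ge\delta^9/4^{d+2}.$$
Hence $L_q$ does not tend to zero. ∎

## 7 Conclusion

Deception by half-truths does not require an oblivious principal. When the inputs are independent and balanced and some data loss is normal, an efficient attacker can reproduce the normal distribution of reports exactly. In doing so it can remove almost all predictive information beyond what a set of $O_{p,q,\varepsilon}(m)$ variables carries. Under arbitrary product priors, the only asymptotic obstruction to concealing an output at every fixed loss rate is a bounded set of telling facts.

Two questions remain open. Our proofs use independence of the first stage, and we do not know which correlated priors admit similar attacks. The attack in Theorem 8 comes from duality, and we do not know whether it can be made efficient.

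## References

* Ben-Or, M., and Linial, N. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.
* Bourgain, J. 1999. On sharp thresholds of monotone properties. Appendix to E. Friedgut, Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.* 12.
* Cachin, C. 2004. An information-theoretic model for steganography. *Information and Computation* 192.
* Creutz, M. 1983. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50.
* Eldan, R.; Wigderson, A.; and Wu, P. 2022. An optimal "It Ain't Over Till It's Over" theorem. arXiv:2208.03450.
* Estornell, A.; Das, S.; and Vorobeychik, Y. 2020. Deception through half-truths. *AAAI*. arXiv:1911.05885.
* Friedgut, E. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
* Hartline, J.; Kleinberg, R.; and Malekian, A. 2011. Bayesian incentive compatibility via matchings. *SODA*.
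* Koyuncu, D.; Gittens, A.; Yener, B.; and Yung, M. 2023. Deception by omission: Using adversarial missingness to poison causal structure learning. arXiv:2305.20043.
* Lin, X., and Liu, C. 2024. Credible persuasion. *J. Political Economy* 132.
* Liu, Y. P.; Sah, A.; and Sawhney, M. 2021. A Gaussian fixed point random walk. arXiv:2104.07009.
* Mendelson, S.; Paouris, G.; and Vershynin, R. 2024. Can we spot a fake? arXiv:2410.18880.
* Molenberghs, G.; Beunckens, C.; Sotto, C.; and Kenward, M. 2008. Every missingness not at random model has a missingness at random counterpart with equal fit. *J. Roy. Statist. Soc. B* 70.
* Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171.
* O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
* Wu, J.; Kamhoua, C.; Kantarcioglu, M.; and Vorobeychik, Y. 2021. Learning generative deception strategies in combinatorial masking games. arXiv:2109.11637.
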